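# Semidefinite Carr–Vempala Decompositions with Exactly $n$ Sign Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Nesterov's theorem, $2/\pi$ times any $n\times n$ correlation matrix is dominated, in the Löwner order, by a convex combination of matrices $qq^T$ with $q\in\{\pm1\}^n$. Such a combination solves a covering semidefinite program (SDP), and sparse SDP solvers find one with $O(n/\epsilon^2)$ terms at a loss of $\epsilon$. In general, no positive factor is possible with fewer than $n$ terms. We show that exactly $n$ terms, with equal weights, always give a constant factor. They give the optimal factor $2/\pi-o(1)$ whenever the rank is $o(n)$, and hence at every extreme point of the relaxation. For arbitrary rank, $O(n/\epsilon)$ terms give $2/\pi-\epsilon$ when $\epsilon\ge(\log n)/n$. The main tool is an extension of approximately Hadamard matrices to arbitrary subspaces.

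## 1 Introduction

### 1.1 Covering SDPs over the Cube

Let $\mathbb S^n_+$ be the cone of $n\times n$ positive semidefinite matrices. Write
$$\mathcal E_n:=\{Q\in\mathbb S_+^n:\ Q_{ii}=1\ \forall i\},\qquad \mathcal C_n:=\operatorname{conv}\{qq^T:\ q\in\{\pm1\}^n\}.$$
For $B\in\mathbb S_+^n$, consider the covering SDP
$$z^*(B)=\min\Big\{\sum_{q\in\{\pm1\}^n}\lambda_q:\ \sum_q\lambda_q\,qq^T\succeq B,\ \lambda\ge0\Big\}.\tag{Cover}$$
The analysis of hyperplane rounding [Ne] shows that, with $\arcsin$ applied entrywise,
$$\tfrac2\pi Q\preceq\tfrac2\pi\arcsin[Q]\in\mathcal C_n\qquad\text{for all }Q\in\mathcal E_n.\tag{1}$$
Thus $z^*(Q)\le\pi/2$. No smaller constant works for all $n$ (see [AN]). By repeating rows and columns, this remains true for matrices of rank $o(n)$.

An *$(\alpha,N)$-decomposition* of $Q$ is a convex combination of at most $N$ matrices $qq^T$ that dominates $\alpha Q$. Elbassioni and Makino [EM] study such decompositions as an application of sparse solutions to covering SDPs, with the cube as their concrete example. They are the semidefinite analogue of the decompositions of Carr and Vempala [CV].

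In the linear setting, a basic solution reduces the number of terms to $n+1$ at no cost. In the semidefinite setting, $N\ge n$ is necessary for any $\alpha>0$, even in rank two. Indeed, take $Q_{ij}=\cos(t_i-t_j)$ with the numbers $\cos t_i$ linearly independent over $\mathbb Q$. The vectors $q$ span a rational subspace containing $(\cos t_i)_i$, and this subspace must be $\mathbb R^n$.

For general covering SDPs, support $n$ is expensive. If $v_0,\dots,v_n$ are the unit vertices of a regular simplex, the average of the $v_iv_i^T$ is $I/n$. Any convex combination that omits one of them has an eigenvalue at most $1/n^2$. We ask what happens for the cube: *how good a decomposition can be made from the minimum possible number $n$ of sign vectors?*

### 1.2 Main Results and Related Work

We prove the following.

1. If $B$ has rank at most $\delta(\epsilon)n$, then (Cover) has a solution of value at most $(1+\epsilon)z^*(B)$ that puts equal weights on $n$ vectors (Theorem 10). Some restriction on the rank is necessary (Theorem 14).
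2. Every $Q\in\mathcal E_n$ has an $(\Omega(1),n)$-decomposition. If its rank is $o(n)$, it has a $(2/\pi-o(1),n)$-decomposition (Corollary 11), and both parameters are best possible. This covers all extreme points of $\mathcal E_n$, since they have rank at most $\sqrt{2n}$ [Pa].
3. Every $Q\in\mathcal E_n$ of rank $r$ has a $(2/\pi-\epsilon,N)$-decomposition with $N=n+O(r/\epsilon+\epsilon^{-2}\log n)$ (Theorem 13).

**Table 1: Decompositions of $Q\in\mathcal E_n$**

| Source | Rank | Number of vectors | Factor |
|---|---|---|---|
| (1) and Carathéodory | any | $\binom n2+1$ | $2/\pi$ |
| [EM] | any | $O(n^3\epsilon^{-2}\log n)$ | $2/\pi-\epsilon$ |
| [EM] with [CHS]; [BCST] | any | $O(n/\epsilon^2)$ | $2/\pi-\epsilon$ |
| (1) and [BDM] | any | $N>n$ | $\frac2\pi(1-\sqrt{n/N})^2$ |
| [DR] and $Q\preceq nI$ | any | $n$ | $\Omega(1/n)$ |
| This paper | any | $n$ | $\Omega(1)$ |
| This paper | $o(n)$ | $n$ | $2/\pi-o(1)$ |
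| This paper | any | $O(n/\epsilon+\epsilon^{-2}\log n)$ | $2/\pi-\epsilon$ |

The closest work is that of Benedetto Proença, de Carli Silva, Sato and Tunçel [BCST], who call the solutions of (Cover) *tensor sign covers*. Their bound, like the other linear bounds known to us, comes from spectral sparsification [BSS, CHS, BDM]. That method treats the $qq^T$ as arbitrary matrices, so the simplex example prevents it from giving a constant factor at $N=n$.

For $Q=I$, our question asks for a square sign matrix with least singular value $\Omega(\sqrt n)$. Dong and Rudelson [DR] constructed sign matrices of every order with bounded condition number, using Vinogradov's theorem. The condition number can even be made to tend to $1$ [AJM]. Theorem 6 extends the result of [DR] to every subspace of $\mathbb R^n$, and its proof uses no number theory.

Several ingredients are borrowed. Sampling of zonoids is the empirical method of [BLM], and the reweighting in Claim 7 is Pietsch's factorization argument. Clipping in a random basis is in the spirit of [LV]. Claim 12 is a variant, for one direction at a time, of the random embedding of $\ell_2$ into $\ell_1$ [FLM].

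Our constant for full rank is small, and we do not estimate it. We do not know whether $2/\pi-o(1)$ is possible with $n$ vectors for all $Q$, or whether the factor $1/\epsilon$ in Theorem 13 is needed.

## 2 Well-Conditioned Bases of Sign Vectors

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma(A):=\min_{\|x\|=1}\|Ax\|$, and $P_E$ for the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**High-level Idea of the Construction.** Given a subspace $E$ of dimension $d$, we want $d$ sign vectors whose projections onto $E$ are well conditioned. Random vectors supply any fixed fraction of them. They also leave a remainder $E'$ on which every coordinate vector has a short projection. A random orthonormal basis of $E'$, once clipped, can then be scaled up so far inside the cube that the noise of rounding it to signs is harmless.

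### 2.1 Some Preliminaries

**Claim 1.** *Let $W$ be a random $n\times m$ matrix with independent mean-zero rows. Let $\mathcal T\subseteq\mathbb R^m$ and $E\subseteq\mathbb R^n$ be subspaces, with $d=\dim E$. Suppose that for each unit $b\in\mathcal T$, every coordinate of $Wb$ has subgaussian norm at most $K$ and variance at least $\rho$.*

*(i) With probability at least $1-e^{-d}/100$, we have $\|P_EW|_{\mathcal T}\|\le CK\sqrt{d+\dim\mathcal T}$.*

*(ii) If $\rho>0$, there is $\gamma=\gamma(K,\rho)\in(0,\frac12)$ such that, when $\dim\mathcal T\le\gamma d$, we have $\sigma(P_EW|_{\mathcal T})\ge\frac12\sqrt{\rho d}$ with probability at least $1-3e^{-\gamma d}$.*

*Proof.* For unit vectors $a\in E$ and $b\in\mathcal T$, the variable $a^TWb$ has subgaussian norm at most $CK$. A union bound over $\frac14$-nets gives (i).

For (ii), note that $\mathbb E\|P_EWb\|^2\ge\rho d$. The Hanson–Wright inequality [RV] gives $\|P_EWb\|\ge\frac34\sqrt{\rho d}$, except with probability $2\exp(-c\rho^2d/K^4)$. Take a union bound over a net of radius $c\sqrt\rho/K$ in the unit sphere of $\mathcal T$, and use (i) to pass to the whole sphere. ∎

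**Claim 2.** *Let $S=[S_1,\dots,S_L]$, and let $P_t$ project onto the orthogonal complement of the columns of $S_1,\dots,S_{t-1}$. If $\sigma(P_tS_t)\ge\kappa>0$ and $\|S_t\|\le K$ for all $t\ge2$, then*
$$\sigma(S)\ge\frac{\min\{\sigma(S_1),\kappa\}}{L(1+K/\kappa)^{L-1}}.$$

*Proof.* For $b=(b_1,\dots,b_L)$, put $y_t=\sum_{s\le t}S_sb_s$. For $t\ge2$ we have $P_ty_t=P_tS_tb_t$. Hence $\|b_t\|\le\|y_t\|/\kappa$ and $\|y_{t-1}\|\le(1+K/\kappa)\|y_t\|$. Finally, $\sigma(S_1)\|b_1\|\le\|y_1\|$. ∎

Note that no bound on $\|S_1\|$ is required.

**Claim 3.** *For each $\beta>0$ there is $\tau\ge1$ with the following property. If $A\in\mathbb R^{n\times d}$ has rows $a_i$ and $\|A\|\le1$, then there are an orthogonal $d\times d$ matrix $O$ and a matrix $\Delta$ such that*
$$\|\Delta-AO\|\le\beta,\qquad|\Delta_{ij}|\le\tau\|a_i\|/\sqrt d\quad\forall i,j.$$

*Proof.* If $d\le\tau^2$, take $O=I$ and $\Delta=A$. We may therefore assume that $d$ is large in terms of $\beta$.

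Let $O$ be uniform on $SO(d)$. Obtain $\Delta$ by clipping the entries in row $i$ of $AO$ at $\pm\tau\|a_i\|/\sqrt d$. Put $R(O)=AO-\Delta$ and $f_b(O)=\|R(O)b\|$, where $\|b\|\le1$.

Negating two columns of $O$ preserves its distribution, so distinct columns of $R$ are uncorrelated. Also, $\mathbb E(AO)_{ij}^4\le3\|a_i\|^4/d^2$, which gives $\mathbb ER_{ij}^2\le3\|a_i\|^2/(\tau^2d)$. As $\|A\|_F^2\le d$, we obtain $\mathbb Ef_b\le\sqrt3/\tau$.

Entrywise, $|R(O)-R(O')|\le|A(O-O')|$. So $f_b$ is $1$-Lipschitz in the Frobenius norm. Moreover, row $i$ of $AO$ has norm $\|a_i\|$, so each row of $R(O)$ has at most $d/\tau^2$ nonzero entries. Applying Cauchy–Schwarz in each row shows that $f_b$ is $(\sqrt{2/\mu}/\tau)$-Lipschitz whenever $\|b\|_\infty\le(\mu d)^{-1/2}$.

An $\ell$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $\exp(-cdt^2/\ell^2)$ [Me, Theorem 5.17]. Set $t=\beta/12$ and require $\tau\ge\sqrt3/t$.

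* The unit vectors with at most $\mu d$ nonzero entries are covered by $\frac12$-nets, one for each support, of total size at most $(15/\mu)^{\mu d}$. Choose $\mu=\mu(\beta)$ small. With probability $1-o(1)$, we have $f_b\le2t$ on these nets, and hence $f_b\le4t$ for all such $b$.
* Fix a $\frac12$-net of the whole sphere, of size at most $5^d$. Write each of its points as $b'+b''$, where $b'$ consists of the entries larger than $(\mu d)^{-1/2}$ in absolute value. There are at most $\mu d$ of these. Choose $\tau$ large in terms of $\mu$ and $t$. With probability $1-o(1)$, we have $f_{b''}\le2t$ for all points of the net.

On both events, $\|R\|\le2(4t+2t)=\beta$. ∎

### 2.2 The Construction

Call a subspace $E$ *$\ell$-flat* if $\|P_Ee_i\|^2\le\ell$ for every coordinate vector $e_i$.

**Claim 4.** *There is an absolute constant $\ell>0$ such that the following holds. If $E'\subseteq E\subseteq\mathbb R^n$ have dimensions $1\le d'\le d$ and $E'$ is $\ell$-flat, then some $S'\in\{\pm1\}^{n\times d'}$ satisfies*
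$$\sigma(P_{E'}S')\ge\sqrt{d'},\qquad\|P_ES'\|\le C\sqrt d,\qquad\|S'\|\le C\sqrt n.$$

*Proof.* Apply Claim 3 with $\beta=\frac12$ to a matrix whose columns form an orthonormal basis of $E'$. Put $X=\tau^{-1}\sqrt{d'/\ell}\,\Delta$. Its entries lie in $[-1,1]$, and
$$\sigma(P_{E'}X)\ge\frac{\sqrt{d'/\ell}}{2\tau},\qquad\|X\|\le\frac{3\sqrt{d'/\ell}}{2\tau}.$$
Round the entries independently to signs, with $\mathbb ES'=X$. By Claim 1(i), with probability at least $0.97$ the matrix $W=S'-X$ satisfies
$$\|P_{E'}W\|\le C_0\sqrt{d'},\qquad\|P_EW\|\le C_0\sqrt d,\qquad\|W\|\le C_0\sqrt n,$$
where $C_0$ does not depend on $\ell$. Choose $\ell$ so that $1/(2\tau\sqrt\ell)=C_0+1$. ∎

**Claim 5.** *There are absolute constants $c_1>0$ and $d_0$ such that the following holds. If $E'\subseteq E\subseteq\mathbb R^n$ have dimensions $d_0\le d'\le d$, then some sign matrix $R$ with at most $d'/2$ columns satisfies*
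$$\sigma(P_{E'}R)\ge\tfrac12\sqrt{d'},\qquad\|P_ER\|\le C\sqrt d,\qquad\|R\|\le C\sqrt n.$$
*Moreover, $E'':=E'\cap\operatorname{range}(R)^\perp$ satisfies $\|P_{E''}e_i\|^2\le\max\{\ell,(1-c_1)\|P_{E'}e_i\|^2\}$ for all $i$.*

*Proof.* Let $R$ be a uniformly random sign matrix with $m=\lfloor\gamma d'\rfloor$ columns, where $\gamma$ is given by Claim 1 for $\rho=1$. That claim gives the three bounds, and also $\|P_{E'}R\|\le C\sqrt{d'}$.

At most $d'/\ell$ of the vectors $u=P_{E'}e_i$ have $\|u\|^2>\ell$. Apply Claim 1(ii) to $R^T$ and the line spanned by each such $u$. For $d_0$ large, a union bound gives $\|R^Tu\|\ge\frac12\sqrt m\|u\|$ for all of them. The projection of $u$ onto $\operatorname{range}(P_{E'}R)$ then has norm at least $\|R^Tu\|/\|P_{E'}R\|\ge\sqrt{c_1}\|u\|$. This range is the orthogonal complement of $E''$ in $E'$. ∎

**Theorem 6.** *For every subspace $E\subseteq\mathbb R^n$ of dimension $d\ge1$, there is $S\in\{\pm1\}^{n\times d}$ with*
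$$c\sqrt d\le\sigma(P_ES)\le\|P_ES\|\le C\sqrt d,\qquad\|S\|\le C\sqrt n.$$

*Proof.* Fix $L$ with $(1-c_1)^L\le\ell$, and suppose first that $d\ge2^Ld_0$. Starting from $E'=E$, apply Claim 5 $L$ times, each time replacing $E'$ by $E''$. The final subspace is $\ell$-flat and has dimension at least $2^{-L}d$. Apply Claim 4 to it. The $L+1$ blocks have $d$ columns in total, and Claim 2, applied to their projections onto $E$, gives the result.

If $d<2^Ld_0$, choose the columns one at a time. Let $u\in E$ be a unit vector orthogonal to the previous columns, and let $q$ be a random sign vector. By the Paley–Zygmund inequality, $|u^Tq|\ge\frac12$ with probability at least $\frac3{16}$. By Markov's inequality, $\|P_Eq\|^2>10d$ with probability at most $\frac1{10}$. Choose $q$ satisfying the first inequality and not the second, and apply Claim 2 with $d$ blocks. ∎

## 3 Decompositions with Exactly $n$ Vectors

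**High-level Idea of the Construction.** A matrix of small rank is covered by a few *fractional* vectors in $[-1,1]^n$. We replace each of them by a group of sign vectors with nearly the same average, and complete the result to a basis using Theorem 6. The errors made along the way are additive. They become multiplicative once they are much smaller than the least singular value of the final matrix. We therefore first raise the singular values of the fractional matrix, in a way that causes far less error than it gains.

Throughout this section, $0<\epsilon\le1/20$.

### 3.1 Fractional Covers

**Claim 7.** *Suppose that $B\in\mathbb S_+^n$ has rank $r\ge1$ and $B\preceq\Sigma\in\mathcal C_n$. For every integer $k\ge65r/\epsilon^3$, there is $F\in[-1,1]^{n\times k}$ with $\frac1kFF^T\succeq(1-5\epsilon)B$.*

*Proof.* Write $B=VV^T$, where $V\in\mathbb R^{n\times r}$ has rows $v_i$, and write $\Sigma=\mathbb Eqq^T$. Using the pseudoinverse, put $\xi_0=V^T\Sigma^+q$. Then $\mathbb Eq\xi_0^T=V$ and $\mathbb E\xi_0\xi_0^T\preceq I$. In particular, $v_i^Tw\le\mathbb E|\xi_0^Tw|$ for all $i$ and $w$.

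Let $\xi$ equal $\xi_0$ with probability $1-\epsilon$, and a standard Gaussian vector otherwise. Then $\mathbb E\xi\xi^T\preceq I$, and
$$h(w):=\mathbb E|\xi^Tw|\ge(1-\epsilon)v_i^Tw+\tfrac\epsilon2\|w\|.$$
Take $m=\lceil64r/\epsilon^2\rceil$ independent copies $\xi_j$. Put $z_j=\xi_j/m$ and $\hat h(w)=\sum_j|z_j^Tw|$. Symmetrization and contraction [LT, Theorem 4.12] give
$$\mathbb E\sup_{\|w\|\le1}|\hat h(w)-h(w)|\le4\sqrt{r/m}\le\epsilon/2.$$
Fix a sample for which the supremum is at most $\epsilon/2$, and discard any zero $z_j$.

The function $\hat h$ is the support function of $\{\sum_jx_jz_j:|x_j|\le1\}$, so this set contains each $(1-\epsilon)v_i$. Hence $(1-\epsilon)V=XZ$, where $Z$ has rows $z_j$ and $X$ has entries in $[-1,1]$.

For $A\succeq0$ of trace one and $g\sim\mathcal N(0,A)$,
$$\sum_j\sqrt{z_j^TAz_j}=\sqrt{\pi/2}\;\mathbb E\hat h(g)\le\mathbb E\sqrt{\xi^TA\xi}+\epsilon\le1+\epsilon.$$
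By the minimax theorem, with $\lambda$ ranging over probability vectors,
$$\min_\lambda\Big\|\sum_j\frac{z_jz_j^T}{\lambda_j}\Big\|=\max_A\inf_\lambda\sum_j\frac{z_j^TAz_j}{\lambda_j}=\max_A\Big(\sum_j\sqrt{z_j^TAz_j}\Big)^2\le(1+\epsilon)^2.$$
For the minimizer, $\Lambda=\operatorname{diag}(\lambda)$ satisfies $\|\Lambda^{-1/2}Z\|\le1+\epsilon$. Therefore $(1-\epsilon)^2B\preceq(1+\epsilon)^2X\Lambda X^T$.

Form $F$ by repeating column $j$ of $X$ exactly $\lceil\lambda_j(k-m)\rceil$ times and padding with zero columns. Since $m\le\epsilon k$, we get $\frac1kFF^T\succeq(1-\epsilon)X\Lambda X^T\succeq(1-5\epsilon)B$. ∎

**Claim 8.** *There is an absolute constant $c_2\in(0,1)$ such that, for every $\beta>0$, some $\eta=\eta(\epsilon,\beta)\in(0,1]$ has the following property. Let $F\in[-1,1]^{n\times k}$, with $k\le c_2n$ and $n\ge C$, and put $a=\eta\sqrt k$. Then there are $n\times2k$ matrices $G,H$ with*
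$$|G_{ij}|\le1-\epsilon,\qquad\|G-H\|\le\beta a,\qquad\sigma(H)\ge c_2\epsilon a,\qquad HH^T\succeq2(1-7\epsilon)FF^T.$$

*Proof.* Take a polar decomposition $F':=(1-3\epsilon)F=YD$, where $Y$ has $k$ orthonormal columns and $D\succeq0$. Claims 1 and 2 give an $n\times k$ matrix $Z$ with entries $\pm n^{-1/2}$ such that $\sigma([Y,Z])\ge c$ and $\|Y+Z\|\le C_1$. Here $C_1\ge1$ is absolute.

Apply Claim 3 to $(Y+Z)/C_1$ with accuracy $\beta/(2C_1)$, obtaining $\tau$, $O$ and $\Delta$. Set $\eta=\epsilon/(C_1\tau)$, and define
$$H_1=F'-\epsilon aZ,\qquad H_2=a(Y+Z)O,$$
$$H=[H_1+H_2,\ H_1-H_2],\qquad G=[H_1+aC_1\Delta,\ H_1-aC_1\Delta].$$
The entries of $\epsilon aZ$ and of $aC_1\Delta$ are at most $\epsilon$ in absolute value. This gives the first assertion, and the accuracy of $\Delta$ gives the second.

Next, $\sigma(H)=\sqrt2\,\sigma([H_1,H_2O^T])$, and
$$[H_1,H_2O^T]=[Y,Z]\begin{pmatrix}D&aI\\-\epsilon aI&aI\end{pmatrix}.$$
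Diagonalizing $D$ splits the last factor into $2\times2$ blocks, one for each eigenvalue $s\ge0$. Such a block has determinant $a(s+\epsilon a)\ge\epsilon a(s+a)$ and norm at most $2(s+a)$. Its least singular value is thus at least $\epsilon a/2$, which proves the third assertion.

Finally, $J=(D+\epsilon aI)^{-1}D$ has norm at most $1$, and
$$H_1J+\epsilon H_2O^TJ=Y(D+\epsilon aI)J=F'.$$
Hence $F'F'^T\preceq(1+\epsilon^2)(H_1H_1^T+H_2H_2^T)=\frac12(1+\epsilon^2)HH^T$. ∎

### 3.2 Rounding to a Basis

**Claim 9.** *There is $c_\epsilon\in(0,1)$, depending only on $\epsilon$, with the following property. Let $M\ge2$ and $2kM\le(1-\epsilon)n$, with $n$ large in terms of $\epsilon$ and $M$. Let $\bar G\in\mathbb R^{n\times2k}$ have full column rank. Suppose that $|\bar G_{ij}|\le1-\epsilon/2$ and that each $M\bar G_{ij}$ is an integer of the same parity as $M$. Then some $S\in\{\pm1\}^{n\times n}$ satisfies*
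$$SS^T\succeq M\bar G\bar G^T,\qquad\sigma(S)\ge c_\epsilon\min\{\sqrt M\,\sigma(\bar G),\sqrt n\}.$$

*Proof.* Independently replace each entry $x$ of $\bar G$ by a row vector $s\in\{\pm1\}^M$, uniformly random subject to having average $x$. This gives a sign matrix $S_0$ with $2k$ groups of $M$ columns.

If $b\in\mathbb R^M$ has coordinate sum zero, then
$$\mathbb E\langle s,b\rangle=0,\qquad\mathbb E\langle s,b\rangle^2=\tfrac M{M-1}(1-x^2)\|b\|^2\ge\tfrac\epsilon2\|b\|^2,\qquad\mathbb Ee^{\langle s,b\rangle}\le e^{4\|b\|^2}.\tag{2}$$
To see the last bound, take an independent copy $s'$ and match the $+2$ entries of $s-s'$ to its $-2$ entries at random. Given the unordered pairs $\{u,v\}$, the variable $\langle s-s',b\rangle$ is a sum of terms $\pm2(b_u-b_v)$ with independent uniform signs. Now apply Hoeffding's lemma and Jensen's inequality.

Let $\gamma$ be given by Claim 1, for $\rho=\epsilon/2$ and the absolute subgaussian constant implied by (2). Partition the groups into $L\le1+2/(\gamma\epsilon)$ batches, each with at most $\gamma\epsilon n$ columns. Decompose $\mathbb R^{2kM}$ orthogonally as $\mathcal T_0\oplus\dots\oplus\mathcal T_L$, as follows.

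* $\mathcal T_0$ consists of the vectors that are constant on each group.
* For $t\ge1$, $\mathcal T_t$ consists of the vectors supported on batch $t$ that have sum zero on each group.

In the natural orthonormal basis of $\mathcal T_0$, the restriction $S_0|_{\mathcal T_0}$ equals $\sqrt M\bar G$. Hence $S_0S_0^T\succeq M\bar G\bar G^T$.

Choose the batches in order. Let $E_t$ be the orthogonal complement of $S_0(\mathcal T_0\oplus\dots\oplus\mathcal T_{t-1})$. It has dimension at least $\epsilon n$ and does not depend on the choices in batch $t$. On $\mathcal T_t$, the matrix $S_0$ agrees with $S_0-\mathbb ES_0$. By (2) and Claim 1, batch $t$ can be chosen so that
$$\sigma(P_{E_t}S_0|_{\mathcal T_t})\ge\epsilon\sqrt n/3,\qquad\|S_0|_{\mathcal T_t}\|\le C\sqrt n.$$

By Claim 2, $S_0$ has full column rank. So $E=\operatorname{range}(S_0)^\perp$ has dimension $n-2kM\ge\epsilon n$. Theorem 6 gives a sign matrix $S_1$ with this many columns such that $\sigma(P_ES_1)\ge c\sqrt{\epsilon n}$ and $\|S_1\|\le C\sqrt n$.

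Put $S=[S_0,S_1]$, and apply Claim 2 to the blocks $S_0|_{\mathcal T_0},\dots,S_0|_{\mathcal T_L},S_1$. Both $L$ and the ratio $K/\kappa$ in that claim are bounded in terms of $\epsilon$ alone. ∎

**Theorem 10.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all $n$. If $B\in\mathbb S_+^n$ has rank at most $\delta n$ and $B\preceq\Sigma$ for some $\Sigma\in\mathcal C_n$, then there are $q_1,\dots,q_n\in\{\pm1\}^n$ with*
$$\frac1n\sum_{j=1}^nq_jq_j^T\succeq(1-\epsilon)B+\delta I.$$

*Proof.* It suffices to prove this for $\epsilon\le1/20$, with $1-17\epsilon$ in place of $1-\epsilon$. If $B=0$, use Theorem 6 with $E=\mathbb R^n$. Otherwise $n\ge1/\delta$, so we may assume that $n$ is large in terms of $\epsilon$.

We fix the parameters in the following order. First take $\beta=\epsilon^2c_2c_\epsilon/4$. Then take $\eta=\eta(\epsilon,\beta)$ from Claim 8, and then $\theta>0$ small in terms of $\epsilon,\beta,\eta$. Put
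$$k=\lfloor\theta n\rfloor,\qquad M=\lfloor(1-\epsilon)n/(2k)\rfloor,\qquad a=\eta\sqrt k.$$
Then $(1-2\epsilon)n\le2kM\le(1-\epsilon)n$ and $1/(4\theta)\le M\le1/\theta$. For $\delta\le\epsilon^3\theta/130$, Claim 7 gives $F$, and Claim 8 then gives $G$ and $H$.

Round each $MG_{ij}$, independently and without bias, to one of the two neighbouring integers of the same parity as $M$. Call the result $M\bar G_{ij}$. For small $\theta$ we have $|\bar G_{ij}|\le1-\epsilon+2/M\le1-\epsilon/2$. By Claim 1(i), the rounding can be chosen so that
$$\|\bar G-G\|\le C\sqrt n/M\le4C\sqrt{\theta k}\le\beta a.$$
Hence $\|\bar G-H\|\le2\beta a$ and $\sigma(\bar G)\ge c_2\epsilon a/2$.

Since $a\sqrt M\le\sqrt n$, Claim 9 gives a square sign matrix $S$ with
$$\sigma(S)\ge\tfrac12c_\epsilon c_2\epsilon a\sqrt M=2\beta a\sqrt M/\epsilon.\tag{3}$$
As $S$ is square, $\sigma(S^T)=\sigma(S)$. So for every $x$,
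$$\sqrt M\|H^Tx\|\le\sqrt M\|\bar G^Tx\|+2\beta a\sqrt M\|x\|\le(1+\epsilon)\|S^Tx\|.$$
Consequently,
$$\frac1nSS^T\succeq\frac{2kM}{n}\cdot\frac{1-7\epsilon}{(1+\epsilon)^2}\cdot\frac1kFF^T\succeq(1-16\epsilon)B.$$
By (3) and $kM\ge n/4$, we also have $\frac1nSS^T\succeq(\beta\eta/\epsilon)^2I$. Combine these two inequalities with weights $1-\epsilon$ and $\epsilon$, and take $\delta\le\beta^2\eta^2/\epsilon$. The $q_j$ are the columns of $S$. ∎

Applying the theorem to $B/z^*(B)$ gives the first result of Section 1.2.

**Corollary 11.** *Let $Q\in\mathbb S_+^n$ have diagonal entries at most $1$.*

*(i) If $\operatorname{rank}Q\le\delta(\epsilon)n$, then some $S\in\{\pm1\}^{n\times n}$ satisfies $\frac1nSS^T\succeq(\frac2\pi-\epsilon)Q$.*

*(ii) In all cases, some $S\in\{\pm1\}^{n\times n}$ satisfies $\frac1nSS^T\succeq c_3(Q+I)$, where $c_3>0$ is an absolute constant.*

*Proof.* Increasing the diagonal of $Q$ to $1$ and using (1) shows that $\frac2\pi Q$ is dominated by a member of $\mathcal C_n$. Theorem 10 then gives (i).

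For (ii), let $\delta=\delta(1/2)\le1$, and let $Q_0$ be the part of the spectral decomposition of $Q$ with eigenvalues above $1/\delta$. Since $\operatorname{Tr}Q\le n$, its rank is at most $\delta n$. Theorem 10, applied to $\frac2\pi Q_0$, gives $\frac1nSS^T\succeq\frac1\pi Q_0+\delta I$. On the other hand, $Q+I\preceq Q_0+\frac2\delta I$. ∎

**Remark 1.** The matrices in Corollary 11 can be found in expected polynomial time in real arithmetic, for fixed $\epsilon$. In Claim 7 we may take $\xi$ Gaussian, and replacing $m$ by $4m$ makes the sample succeed with probability at least $\frac12$. The matrix $X$ and the weights $\lambda$ solve a linear and a convex program. Every other random choice succeeds with constant probability, and success is checked by computing norms and singular values.

## 4 Matrices of Arbitrary Rank

### 4.1 Approaching the Factor $2/\pi$

**High-level Idea of the Construction.** Independent hyperplane roundings have sampling error of order $\sqrt{r/N}$. In each row, we instead reassign the signs of the roundings whose hyperplanes are nearest to that row's vector. Freeing a $p$-fraction of the signs costs $O(p^2)$ and corrects an error of order $p$. The total loss is thus $O(r/N)$.

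Let $n\ge2$, $0<\epsilon\le1/10$ and $\kappa=\sqrt{2/\pi}-4\epsilon$. Put $N=\lceil C_2(r/\epsilon+\epsilon^{-2}\ln n)\rceil$, where $C_2$ is a large absolute constant. Let $\Xi\in\mathbb R^{N\times r}$ be uniformly random subject to $\Xi^T\Xi=NI$.

**Claim 12.** *For a fixed unit vector $v$, with probability at least $1-1/(10n)$ there is $x\in[-1,1]^N$ with $\Xi^Tx=\kappa Nv$.*

*Proof.* By rotation, assume $v=e_1$. By separation, it suffices to show that $\|\Xi w\|_1\ge\kappa N$ whenever $w_1=1$.

Generate $\Xi$ by orthogonalizing a standard Gaussian matrix $[g,\Gamma]$, and let $P$ project onto $g^\perp$. Then $\Xi w=\frac{\sqrt N}{\|g\|}(g+P\Gamma u)$ for some $u\in\mathbb R^{r-1}$. Let $J=\{j:|g_j|\le\sqrt\epsilon\}$. Let $y$ equal $\operatorname{sign}(g)$ outside $J$ and zero on $J$.

Put $b=\sqrt{N(r+\ln n)}$. With the required probability, all of the following hold:
$$\tfrac12\sqrt\epsilon N\le|J|\le\sqrt\epsilon N,\qquad\|g\|_1\ge(\sqrt{2/\pi}-\epsilon)N,\qquad\|g\|\le(1+\epsilon)\sqrt N,$$
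$$\|\Gamma^TPy\|\le Cb,\qquad\tfrac{\sqrt N}{\|g\|}\|\Gamma^Tg\|\le Cb,\qquad\|(\Gamma u)_J\|_1\ge\big(\sqrt{2/\pi}\,|J|-Cb\big)\|u\|\ \ \forall u.$$
The first line follows from Chernoff's bound and Gaussian concentration. For the second, condition on $g$. Its first two bounds concern Gaussian vectors with covariance at most $NI$. For the last bound, the supremum over unit $u$ of the deviation from the mean has expectation at most $4\sqrt{|J|r}$, as in Claim 7, and is $\sqrt{|J|}$-Lipschitz in $\Gamma$.

We have $P\Gamma u=\Gamma u-g\,(g^T\Gamma u)/\|g\|^2$. The second term has $\ell_1$-norm at most $Cb\|u\|$, since $\|g\|_1\le\sqrt N\|g\|$. Therefore
$$\begin{aligned}\|g+P\Gamma u\|_1&\ge y^T(g+P\Gamma u)+\|(P\Gamma u)_J\|_1-\|g_J\|_1\\&\ge\|g\|_1-2\|g_J\|_1+\big(\sqrt{2/\pi}\,|J|-3Cb\big)\|u\|.\end{aligned}$$
For large $C_2$, the coefficient of $\|u\|$ is nonnegative. Also, $\|g_J\|_1\le\epsilon N$. Hence $\|\Xi w\|_1\ge(\sqrt{2/\pi}-3\epsilon)N/(1+\epsilon)\ge\kappa N$. ∎

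**Theorem 13.** *For every $\epsilon\in(0,\frac12)$, every $Q\in\mathcal E_n$ of rank $r$ has a $(2/\pi-\epsilon,N')$-decomposition with $N'=n+O(r/\epsilon+\epsilon^{-2}\log n)$.*

*Proof.* It suffices to obtain the factor $2/\pi-O(\epsilon)$ for $\epsilon\le1/10$. Write $Q=VV^T$, with unit rows $v_i\in\mathbb R^r$. Fix $\Xi$ such that Claim 12 holds for all $v_i$ and every row of $\Xi$ has squared norm at most $C(r+\ln N)$. The latter holds with probability at least $0.9$, by concentration on the sphere.

For each $i$, choose a vertex $x_i$ of $\{x\in[-1,1]^N:\Xi^Tx=\kappa Nv_i\}$. It has at most $r$ fractional coordinates. Rounding them independently and without bias shows that some sign vector $s_i$ satisfies
$$\|\Xi^T(s_i-x_i)\|^2\le Cr(r+\ln N)\le\epsilon^2N^2.$$
Here we used $r/N\le\epsilon/C_2$ and $(\ln N)/N\le N^{-1/2}\le2\epsilon/\sqrt{C_2}$.

Let $S_1$ have rows $s_i$. Then $\frac1NS_1\Xi=\kappa V+R$, where the rows of $R$ have norm at most $\epsilon$. Since $\Xi\Xi^T\preceq NI$, we get $(\kappa V+R)(\kappa V+R)^T\preceq\frac1NS_1S_1^T$.

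Corollary 11(ii), applied to $RR^T/\epsilon^2$, gives a square sign matrix $S_2$ with $RR^T\preceq\frac{\epsilon^2}{c_3n}S_2S_2^T$. Hence
$$\kappa^2Q\preceq(1+\epsilon)(\kappa V+R)(\kappa V+R)^T+\Big(1+\frac1\epsilon\Big)RR^T\preceq\frac{1+\epsilon}NS_1S_1^T+\frac{2\epsilon}{c_3n}S_2S_2^T.$$
The right-hand side has $N+n$ terms and total weight $1+O(\epsilon)$. Dividing by this weight completes the proof. ∎

### 4.2 A Rank Restriction Is Necessary in Theorem 10

**Theorem 14.** *Fix $\epsilon\in(0,1/100]$. For all large $n$, there is $\Sigma\in\mathcal C_n$ such that every $(1-\epsilon,N)$-decomposition of $\Sigma$ has*
$$N\ge\frac{n-1}4\log_2\frac{1-\epsilon}{\pi\epsilon}>n.$$

*Proof.* Measure volume in the $D=\binom n2$ off-diagonal coordinates. The map $Q\mapsto\frac2\pi\arcsin[Q]$ is injective and has Jacobian at least $(2/\pi)^D$. So (1) gives $\operatorname{vol}\mathcal C_n\ge(2/\pi)^D\operatorname{vol}\mathcal E_n>0$.

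Let $N\le n^2$ be the least number such that every $\Sigma\in\mathcal C_n$ has a $(1-\epsilon,N)$-decomposition. Round the weights of each decomposition up to multiples of $\epsilon/N$. The resulting matrix $A$ has constant diagonal in $[1,1+\epsilon]$. For large $n$, there are at most $(2^n\cdot3N/\epsilon)^N\le2^{2nN}$ possible matrices $A$.

The matrix $A-(1-\epsilon)\Sigma$ lies in $t\mathcal E_n$, for some $t\in[\epsilon,2\epsilon]$ determined by $A$. Therefore
$$(1-\epsilon)^D(2/\pi)^D\operatorname{vol}\mathcal E_n\le2^{2nN}(2\epsilon)^D\operatorname{vol}\mathcal E_n.$$
Taking logarithms gives the bound. ∎

## 5 Applications

### 5.1 Robust Quadratic Maximization

Let $\mathcal U\subseteq\mathbb S_+^n$ be a compact set of possible objectives. We seek a distribution on sign vectors that maximizes $\min_{A\in\mathcal U}\mathbb E\,q^TAq$. The optimum is at most the value of the relaxation $\max_{Q\in\mathcal E_n}\min_{A\in\mathcal U}\operatorname{Tr}(AQ)$.

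Apply Corollary 11 to an optimal $Q$. The uniform distribution on the $n$ resulting vectors achieves a $c_3$-fraction of this value, and a $(2/\pi-\epsilon)$-fraction if $\operatorname{rank}Q\le\delta(\epsilon)n$. The vectors depend only on $Q$. Thus one list of $n$ vectors rounds $Q$ for all positive semidefinite objectives at once.

### 5.2 Cross-Polytopes inside Parallelepipeds

**Corollary 15.** *If a parallelepiped in $\mathbb R^n$ contains an ellipsoid $\mathcal B$, both centered at the origin, then it has $n$ vertices $g_1,\dots,g_n$ with $\operatorname{conv}\{\pm g_j\}\supseteq\sqrt{c_3}\,\mathcal B$.*

*Proof.* After a linear map, $\mathcal B$ is the unit ball. The parallelepiped is then $V^{-1}[-1,1]^n$, where the rows of $V$ have norm at most $1$. Apply Corollary 11(ii) to $VV^T$, and put $g_j=V^{-1}q_j$, where the $q_j$ are the columns of $S$. Then $\frac1n\sum_jg_jg_j^T\succeq c_3I$, so $\max_j|g_j^Tu|\ge\sqrt{c_3}\|u\|$ for all $u$. ∎

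No dimension-free statement of this kind holds for general symmetric bodies: for the ball itself, the best factor is $1/\sqrt n$.
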